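\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{-1,+1\}^n}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\av}{av}

\title[The volume exponent of SDP exactness]{The volume exponent of SDP exactness in binary quadratic programming}
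\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, to exponential order, the fraction of objective functions for which the Shor relaxation of a binary quadratic program in $n$ variables is exact. It is $(2e^{-\kappa}+o(1))^n$, where $\kappa$ is the saddle value of an explicit function of two variables and $2e^{-\kappa}\approx0.427$. We then show that strengthening the relaxation does not change this constant. It is the same at every fixed level of the moment/sums of squares hierarchy, even after adding $\exp(n^{1/25})$ arbitrary valid inequalities, and no symmetric semidefinite relaxation of polynomial size exceeds it. The main tool is a construction of feasible moment sequences on a biased cube with a prescribed random covariance.
\end{abstract}

\maketitle

\section{Introduction}

A binary quadratic program is a problem of the form
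\begin{equation}\tag{BQP}\label{BQP}
\min_{x\in\RR^n}\ f(x)=x^TCx+2c^Tx\quad\text{subject to}\quad x_i^2-1=0,\ i\in[n].
\end{equation}
The diagonal of the symmetric matrix $C$ only contributes a constant, so we set it to zero. This problem contains max-cut and is NP hard. Its standard convex relaxations replace probability measures on $\cube$ by linear functionals that share some of their positivity properties.

Fix $k\ge1$ and a list $Q$ of polynomials of degree at most $2k$ that are nonnegative on $\cube$. Letting $\pE$ range over linear functionals on the functions $\cube\to\RR$ of degree at most $2k$, we obtain the semidefinite program (SDP)
\begin{equation}\tag{BQP-Relax}\label{relax}
\min\ \pE f\quad\text{subject to}\quad \pE1=1,\quad \pE g^2\ge0\ \ (\deg g\le k),\quad \pE q\ge0\ \ (q\in Q).
\end{equation}
For $Q=\emptyset$ this is level $k$ of the moment/sums of squares hierarchy \cite{Las,Par}, and level one is the Shor relaxation \cite{Shor}. The members of $Q$ are cutting planes, such as the triangle inequalities.

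\begin{defn}
The \emph{exact region} $\cR_{k,Q}$ is the set of $(C,c)$ for which \eqref{BQP} and \eqref{relax} have the same optimal value. The \emph{SDP exact region} of \cite{CHS,LR}, for $F=(x_1^2-1,\dots,x_n^2-1)$, is
\[
\cR_F=\{(C,c)\ :\ H(x)\succ0\text{ for some }x\in\cube\},
\]
where $H(x)=C-\Diag\big(x_i(Cx+c)_i\big)_{i\in[n]}$.
\end{defn}

For $x,y\in\cube$ we have $f(y)-f(x)=(y-x)^TH(x)(y-x)$, so $\cR_F\subseteq\cR_{k,Q}$ for all $k$ and $Q$. These regions are cones. We measure them by their solid angle, that is, by their probability $\PP$ when the $c_i$ and $c_{ij}$, $i<j$, are independent standard normal variables.

\begin{question}\label{q:main}
How large is $\cR_F$, and how much larger does the exact region become when the relaxation is strengthened?
\end{question}

Much is known about the shape of $\cR_F$. Its closure is the union of the normal cones at the vertices of the elliptope, which were studied by Laurent and Poljak \cite{LP}. Cifuentes, Harris and Sturmfels \cite{CHS} describe its algebraic boundary. Lindberg and Rodriguez \cite{LR}, whose paper is our starting point, show that it is independent of the quadratic generators chosen for the ideal and is the orbit of one spectrahedron under sign changes. They also report that none of their Gaussian test instances with $50\le n\le300$ had an exact relaxation.

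Probabilistic work has concentrated on typical instances. Bandeira \cite{Ban} proves exactness in the presence of a strong planted signal. Without a signal, the value of the Shor relaxation is asymptotic to the eigenvalue bound \cite{MS}. The same holds at level two \cite{KB,MRX} and up to level $n^\delta$ \cite{GJJPR}. Together with Gaussian concentration these results make the exact regions exponentially small, but they do not give the rate or compare different levels. For recent work on the optimal solutions of typical instances see \cite{BN,Ken}.

We answer Question~\ref{q:main} to exponential order. For $b\in\RR$ and $\beta>0$ put
\begin{gather*}
\zeta(b,\beta)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(y+b)^2/2-\beta/y}\,dy,\qquad
\Psi(b,\beta)=-\frac{\beta^2}2-\beta b-\log\zeta(b,\beta),\\
\kappa=\min_{b\in\RR}\ \max_{\beta>0}\ \Psi(b,\beta).
\end{gather*}

\begin{thm}\label{thm:main}
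Fix $k\ge1$. For each $n$ let $Q_n$ be any list of at most $\exp(n^{1/25})$ polynomials of degree at most $2k$ that are nonnegative on $\cube$. Then
\[
\lim_{n\to\infty}\PP(\cR_F)^{1/n}=\lim_{n\to\infty}\PP(\cR_{k,Q_n})^{1/n}=2e^{-\kappa}.
\]
\end{thm}

\begin{rem}
Numerical quadrature puts the saddle point at $(b_*,\beta_*)\approx(-0.270,1.147)$, with $\kappa\approx1.545$ and $2e^{-\kappa}\approx0.427$. No proof depends on these decimals. Some restriction on $k$ is necessary, since level $n$ is exact for every objective. The list $Q_n$ may not depend on the objective.
\end{rem}

In Section~\ref{sec:2} we express exactness through a random Laplacian and prove the lower bound in Theorem~\ref{thm:main}. In Section~\ref{sec:3} we construct feasible points of \eqref{relax}. In Section~\ref{sec:4} we use them to prove the upper bound, extend it to symmetric relaxations of polynomial size, and find the optimal value of a typical exact instance.

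\section{SDP exact regions and random Laplacians}\label{sec:2}

Let $N=n+1$. For $u\in\RR^N$ we write $\av(u)=N^{-1}\sum_iu_i$, and we apply scalar operations to vectors entrywise. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $\|\cdot\|_s$ is the $L^s$ norm.

Fix $x^*\in\cube$. Set $x_0^*=1$, $c_{0i}=c_i$ and $w_{ij}=-c_{ij}x^*_ix^*_j$ for $0\le i<j\le n$. The $w_{ij}$ are independent standard normal variables. The substitution
\begin{equation}\label{eq:subst}
x_i=x_i^*(1-2z_0)(1-2z_i),\qquad z\in\{0,1\}^N,
\end{equation}
gives
\begin{equation}\label{eq:lap}
f(x)-f(x^*)=4z^TLz,\qquad L=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^T.
\end{equation}
Deleting row and column $0$ of $L$ leaves $\Diag(x^*)H(x^*)\Diag(x^*)$. Hence $H(x^*)\succ0$ if and only if $L$ is positive definite on $\one^\perp$. In that case $x^*$ is the unique minimizer, so these events are disjoint for distinct $x^*$ and
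\begin{equation}\label{eq:union}
\PP(\cR_F)=2^n\,\PP(L\succ0\text{ on }\one^\perp).
\end{equation}

\begin{example}
For $n=2$ the condition on $L$ is $w_{01}+w_{02}+w_{12}>|w|$. This is a circular cone whose half-angle has cosine $1/\sqrt3$. Therefore $\PP(\cR_F)=2(1-1/\sqrt3)\approx0.845$. \hfill$\diamond$
\end{example}

The diagonal of $L$ is determined by its other entries. The next lemma removes this dependence; a reduction of this kind is used in \cite{CLO}. Let $P=I-\one\one^T/N$. Let $W$ be a GOE matrix, meaning that it is symmetric and its entries on and above the diagonal are independent centered Gaussians, of variance $2/N$ on the diagonal and $1/N$ elsewhere.

\begin{lem}\label{lem:decouple}
Let $\gamma\sim\mathcal N(0,I_N)$, $a\sim\mathcal N(0,1/N)$ and $W$ be independent, and put $d=\gamma+a\one$. Then $L$ has the same law as $\sqrt N\,P(\Diag(d)-W)P$.
\end{lem}
\begin{proof}
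Both matrices are centered Gaussian and annihilate $\one$. For $u,v\perp\one$, the covariance of $u^TLu$ and $v^TLv$ is
\[
\sum_{i<j}(u_i-u_j)^2(v_i-v_j)^2=N\sum_iu_i^2v_i^2+|u|^2|v|^2+2(u^Tv)^2.
\]
The three terms are the contributions of $\gamma$, $a$ and $W$ to the covariance for the second matrix.
\end{proof}

From now on we identify $L$ with this matrix. Let $\nu_{b,\beta}$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-(y+b)^2/2-\beta/y}$.

\begin{lem}\label{lem:saddle}
There are $b_*\in\RR$ and $\beta_*>0$ with $\Psi(b_*,\beta_*)=\kappa$ such that $b_*$ is the unique minimizer of $\Psi(\cdot,\beta_*)$ and, for $y\sim\nu_{b_*,\beta_*}$,
\begin{equation}\label{eq:saddle}
\EE[1/y]=b_*+\beta_*,\qquad \EE[y]+b_*=\beta_*.
\end{equation}
Moreover $\kappa\ge1$, so $2e^{-\kappa}<1$.
\end{lem}
\begin{proof}
With $y\sim\nu_{b,\beta}$ we have $\partial_\beta\Psi=\EE[1/y]-b-\beta$ and $\partial_b\Psi=\EE[y]+b-\beta$. The first expression tends to $+\infty$ as $\beta\downarrow0$, and its $\beta$-derivative is at most $-1$. So $\Psi(b,\cdot)$ has a unique maximizer $\beta(b)$, which is smooth in $b$. The bound $\zeta(b,\beta)\le\PP(\gamma_1>b)$ shows that $\Psi(b,\beta)\to\infty$ as $|b|\to\infty$ for each $\beta>0$. Hence $\Psi(b,\beta(b))\ge\Psi(b,1)$ attains its minimum at some $b_*$. With $\beta_*=\beta(b_*)$ both partial derivatives vanish, which is \eqref{eq:saddle}.

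The integrand of $\zeta$ is log-concave in $(y,b)$, so $\Psi(\cdot,\beta_*)$ is convex by Pr\'ekopa's theorem. It is also analytic and nonconstant, so its critical point $b_*$ is its only minimizer. Finally, $1/y\ge2-y$ gives $\zeta(b,1)\le e^{-3/2-b}$, and hence $\Psi(b,1)\ge1$ for all $b$.
\end{proof}

\begin{prop}\label{prop:lower}
$\PP(\cR_F)\ge2^ne^{-\kappa n-o(n)}$.
\end{prop}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and put $y=\gamma-b_*\one$. Consider the event that
\[
y_i>0\text{ for all }i,\qquad |\av(1/y)-b_*-\beta_*|\le\varepsilon,\qquad a\ge\beta_*+3\varepsilon.
\]
On the positive orthant, the law of $y$ has density $\zeta(b_*,\beta_*)^Ne^{N\beta_*\av(1/y)}$ with respect to $\nu_{b_*,\beta_*}^{\otimes N}$. By \eqref{eq:saddle} and the law of large numbers, the event has probability at least
\[
\exp\Big(N\big[\log\zeta(b_*,\beta_*)+\beta_*(b_*+\beta_*-\varepsilon)-\tfrac12(\beta_*+3\varepsilon)^2-o(1)\big]\Big)
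=e^{-N(\kappa+O(\varepsilon)+o(1))}.
\]

Condition on such $\gamma$ and $a$. For unit vectors $u,v$,
\[
\EE(u^TWu-v^TWv)^2=\tfrac4N\big(1-(u^Tv)^2\big)\le\tfrac4N|u-v|^2.
\]
The Sudakov--Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \cite{Vit}. With $g\sim\mathcal N(0,I_N)$ it gives
\[
\EE\lambda_{\max}(W-\Diag(y))\le\EE\sup_{u\in\RR^N}\Big(\frac{2g^Tu}{\sqrt N}-\sum_iy_iu_i^2\Big)=\av(1/y).
\]
By Gaussian concentration, $\lambda_{\max}(W-\Diag(y))\le b_*+\beta_*+2\varepsilon<a+b_*$ with probability $1-o(1)$. This says that $\Diag(d)-W\succ0$. Now use \eqref{eq:union} and let $\varepsilon\to0$.
\end{proof}

\section{Feasible points of the moment relaxation}\label{sec:3}

To show that \eqref{relax} is not exact at $x^*$ we need a feasible $\pE$ with $\pE z^TLz<0$. To reach the sharp constant, we will make each $z_i$ equal to $1$ with a small probability that depends on $d_i$. This section provides functionals with such marginals.

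Fix $k\ge1$, $\rho\in(0,1)$ and $p_{\min}>0$. Let $\mu$ be a product measure on $\{0,1\}^N$ with means $p_i\in[p_{\min},1/2]$, and put
\[
\xi_i=\frac{z_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad \xi_S=\prod_{i\in S}\xi_i.
\]
Let $r=\lfloor N/\log N\rfloor$, and let $G$ be an $N\times r$ matrix of independent standard normal variables. Throughout this section $N$ is large, and all estimates are uniform in $p$ and in the list $Q$ below.

\begin{thm}\label{thm:pseudo}
Let $Q$ be a list of at most $\exp(N^{1/25})$ nonnegative functions on $\{0,1\}^N$ of degree at most $2k$. With probability $1-o(1)$ over $G$, there is a linear functional $\pE$ on the functions on $\{0,1\}^N$ such that
\begin{enumerate}
\item[(a)] $\pE1=1$, and $\pE g^2\ge0$ whenever $\deg g\le k$;
\item[(b)] $|\pE\xi|=o(\sqrt N)$ and $\|\pE\xi\xi^T-(1-\rho^2)I-\rho^2GG^T/r\|_F=o(\sqrt N)$;
\item[(c)] $\pE q\ge0$ for all $q\in Q$.
\end{enumerate}
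\end{thm}

The closest earlier results are \cite{GJJPR}, which treats unbiased signs up to degree $N^\delta$, and \cite{DKPP}, which treats general marginals through approximate moment constraints. We need biased variables that are exactly Boolean. As in those papers, the functional is defined by pseudo-calibration \cite{BHK}, and our planted model is a biased and noisy form of the one in \cite{GJJPR}. Our proof of positivity is different. We first test the moment matrix against vectors of low degree in $G$, where positivity is inherited from the planted model, and then show that such tests detect negative eigenvalues. A link between low-degree tests and sums of squares appears in \cite{HKP}.

We often use Gaussian hypercontractivity \cite{Jan}: a polynomial $A$ of degree at most $j$ in $G$ satisfies $\|A\|_s\le(s-1)^{j/2}\|A\|_2$ for $s\ge2$.

\subsection{The functional}
Draw $z'\sim\mu$ and put $\eta=\xi(z')$. Obtain $z\sim\mu$ from $z'$ by resampling each coordinate independently with probability $1-\rho$. Independently, draw $G$ and a uniform $v\in\{\pm r^{-1/2}\}^r$. The planted matrix is
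\[
G^*=G(I-vv^T)+\eta v^T.
\]
Let $h_\alpha$ be the orthonormal Hermite polynomials on $\RR^N$. For a function $g$ of $z$ define
\[
Z_j(g)=\sum_{|\alpha|=j}\EE[g(z)h_\alpha(\eta)]\ \EE_v\,h_\alpha(Gv).
\]
This is a polynomial of degree at most $j$ in $G$, and $Z_0(g)=\EE_\mu g$. If $A$ is a polynomial of degree at most $D$, then for fixed $v$ the expectation of $A(G)$ given $Gv=u$ is $\sum_{|\alpha|\le D}h_\alpha(u)\EE[A(G)h_\alpha(Gv)]$. Setting $u=\eta$ gives
\begin{equation}\label{eq:calib}
\EE[g(z)A(G^*)]=\sum_{j\le D}\EE[Z_j(g)A(G)].
\end{equation}

\begin{lem}\label{lem:decay}
For $j\le N^{1/6}$ and every $g$ we have $\|Z_j(g)\|_2\le N^{-j/25}\|g\|_2$. Consequently $\|Z_j(g)\|_s\le N^{-j/50}\|g\|_2$ for $2\le s\le N^{1/25}$.
\end{lem}
\begin{proof}
For unit vectors $v,v'$ we have $\EE[h_\alpha(Gv)h_{\alpha'}(Gv')]=\delta_{\alpha\alpha'}(v^Tv')^{|\alpha|}$. Thus, with $v'$ an independent copy of $v$,
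\begin{equation}\label{eq:norm}
\|Z_j(g)\|_2^2=\EE(v^Tv')^j\sum_{|\alpha|=j}\EE[g(z)h_\alpha(\eta)]^2.
\end{equation}
The first factor is zero for odd $j$, and is at most $(j/r)^{j/2}$ for even $j\ge2$. The sum is at most $\|g\|_2^2$ times the norm of the Gram matrix $(\EE h_\alpha(\eta)h_{\alpha'}(\eta))_{|\alpha|=|\alpha'|=j}$.

The $\eta_i$ are bounded, so the entries of this matrix are at most $e^{O(j)}$ in absolute value. They also have mean $0$ and variance $1$, so an entry vanishes if $\alpha'_i\in\{1,2\}$ for some $i$ with $\alpha_i=0$. In a nonzero entry, the support of $\alpha'$ therefore has at most $j/3$ elements outside that of $\alpha$. Each row has at most $e^{O(j)}N^{j/3}$ such entries. Bounding the norm by the largest absolute row sum, we find that \eqref{eq:norm} is at most $\big(O(N^{-1/12}\sqrt{\log N})\big)^j\|g\|_2^2$. This proves the first claim, and hypercontractivity gives the second.
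\end{proof}

We set
\[
J=100k,\qquad Z=\sum_{j\le J}Z_j,\qquad \pE g=Z(g)/Z(1).
\]
By Lemma~\ref{lem:decay}, $\|Z(1)-1\|_2=O(N^{-1/25})$.

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}\,(b) and (c)]
By Lemma~\ref{lem:decay}, $Z(\xi_i)$ and $Z(\xi_i^2)-1$ have $L^2$ norm $O(N^{-1/25})$. So does $(GG^T)_{ii}/r-1$. For $i\ne l$, the number $\EE[\xi_i\xi_lh_\alpha(\eta)]$ vanishes unless $\alpha_i,\alpha_l\ge1$ and all other nonzero entries of $\alpha$ are at least $3$. Hence $Z_0(\xi_i\xi_l)=0$ and $Z_2(\xi_i\xi_l)=\rho^2(GG^T)_{il}/r$. For $4\le j\le J$, \eqref{eq:norm} gives
\[
\|Z_j(\xi_i\xi_l)\|_2^2=O(N^{(j-2)/3}r^{-j/2})\le N^{-4/3+o(1)}.
\]
Summing over the entries and applying Markov's inequality proves (b) with $Z$ in place of $\pE$. Division by $Z(1)$ preserves it, since $\|GG^T/r\|_F=O(\sqrt{N\log N})$ with probability $1-o(1)$.

For $q\in Q$, hypercontractivity on the biased cube \cite[Ch.~10]{OD} gives $\|q\|_2=O(\|q\|_1)=O(\EE_\mu q)$. Lemma~\ref{lem:decay} and Markov's inequality with exponent $s=N^{1/25}$ then give $\PP(Z(q)<0)\le(O(N^{-1/50}))^{s}$. A union bound over the at most $e^s$ members of $Q$ proves (c).
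\end{proof}

\subsection{A basis in which the moment matrix is small}
Call a random matrix $B$ \emph{tame} if $\EE\|B\|^s\le N^{o(1)}$ for every fixed $s$. Submatrices of tame matrices are tame. So are sums, products and Kronecker products of boundedly many of them. When a function of $z$ has coefficients depending on $G$, the functionals $Z_j$ treat these coefficients as scalars.

\begin{lem}\label{lem:basis}
There are functions $\phi_S=\sum_{R\subseteq S}U_{S\setminus R}\,\xi_R$, $|S|\le k$, such that
\[
\Lambda=\big(Z(\phi_S\phi_T)\big)_{|S|,|T|\le k}
\]
is tame. Here $U_\emptyset=1$, and each $U_R$ is a polynomial of degree at most $J$ in $G$ with $\|U_R\|_s=O(1)$ for $s\le N^{1/25}$.
\end{lem}
\begin{proof}
We use Appell polynomials and their diagram formula (see \cite{GS}), working with formal power series in a variable $t$. Put $Z^t=\sum_{j\ge0}t^jZ_j$ and $E^t=Z^t/Z^t(1)$, and define
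\[
\mathcal K(u)=\log E^t(e^{u^T\xi}),\qquad \phi_S^t=\prod_{i\in S}\partial_{u_i}\,e^{u^T\xi-\mathcal K(u)}\Big|_{u=0}=\sum_{R\subseteq S}U^t_{S\setminus R}\,\xi_R.
\]
Each $U^t_R$ is a fixed polynomial in the series $E^t(\xi_{R'})$, $R'\subseteq R$. By Lemma~\ref{lem:decay}, hypercontractivity and H\"older's inequality, for fixed $j$ its coefficient of $t^j$ has degree at most $j$ in $G$ and $L^2$ norm $O(N^{-j/25})$. Let $U_R$ be the sum of these coefficients over $j\le J$. Hypercontractivity gives the stated bound on $U_R$.

Expand $\Lambda$ according to the total power of $t$ coming from its three truncated series. The terms of order $j\le J$ are the coefficients of $t^j$ in $Z^t(1)E^t(\phi^t_S\phi^t_T)$. The remaining terms have entries of $L^s$ norm $O(N^{-J/25})$ for fixed $s$. They are tame because the matrix has size $O(N^k)$. It is therefore enough to show that each coefficient of the matrix $E^t(\phi^t_S\phi^t_T)$ is tame.

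The entry $E^t(\phi^t_S\phi^t_T)$ is a derivative at the origin of $\exp(\mathcal K(u+u')-\mathcal K(u)-\mathcal K(u'))$. It is thus a sum over the partitions of the disjoint union $S\sqcup T$ in which \emph{every block meets both $S$ and $T$}, and each block contributes the corresponding derivative of $\mathcal K$ at $0$ as a factor. For $\ell,m\ge1$ let $D$ be the $N^\ell\times N^m$ matrix whose $(\mathbf i,\mathbf i')$ entry is the coefficient of $t^j$ in $\partial_{\mathbf i}\partial_{\mathbf i'}\mathcal K(0)$. For given $|S|$ and $|T|$, our coefficient matrix is a bounded sum of submatrices of Kronecker products of such matrices, with tensor factors reordered. It remains to prove that $D$ is tame for fixed $\ell,m\ge1$ and $j\ge0$.

Let $G'$ be an independent copy of $G$ and put $Y=G+\sqrt{-1}\,G'$. The monic Hermite polynomials have generating function $e^{sx-s^2/2}$, and the one of degree $e$ equals $\EE(x+\sqrt{-1}\,x')^e$ with $x'$ standard normal. As $G'v$ is a standard normal vector for each $v$, we obtain the formal identity
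\[
Z^t(e^{u^T\xi})=\EE_{v,G'}\exp\sum_iF_i\big(u_i,t(Yv)_i\big),\qquad F_i(u_i,s)=\log\EE e^{u_i\xi_i+s\eta_i}-\frac{s^2}2.
\]
The $F_i$ have no constant term, and their Taylor coefficients of any fixed order are $O(1)$. Expand the exponent into monomials $u_i^et^h\prod_{o=1}^hY_{il_o}v_{l_o}$. We view such a monomial as a star joining the row $i$ to the columns $l_1,\dots,l_h$.

The logarithm of the expectation is a sum of joint cumulants of these monomials, taken over $(v,G')$. Different columns are independent, so a joint cumulant vanishes unless the union of its stars is connected. Therefore
\begin{equation}\label{eq:graphs}
D_{\mathbf i,\mathbf i'}=r^{-j/2}\sum_\Gamma A_{\Gamma,\mathbf i,\mathbf i'}(G).
\end{equation}
Here $\Gamma$ runs over the connected bipartite multigraphs on rows and columns that have $j$ edges and contain all entries of $\mathbf i$ and $\mathbf i'$ as vertices; for $j=0$ it is a single row. Each $A_{\Gamma,\mathbf i,\mathbf i'}$ is a polynomial of degree at most $j$, with coefficients $O(1)$, in the entries of $G$ on the edges of $\Gamma$. If the edge $il$ has multiplicity one, this polynomial is odd in $G_{il}$, because $Y_{il}$ then enters only through its mean $G_{il}$.

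Insert \eqref{eq:graphs} into $\EE\Trace(DD^T)^s$ for a fixed integer $s$. Each term involves $2s$ graphs. Consecutive graphs share a vertex since $\ell,m\ge1$, so their union is connected. The term vanishes unless every edge of the union is used at least twice. In that case the union has at most $sj$ distinct edges and at most $sj+1$ vertices. Hence
\[
\EE\|D\|^{2s}=O(N^{sj+1}r^{-sj})=O(N\log^{sj}N).
\]
Since $s$ can be taken arbitrarily large, $D$ is tame.
\end{proof}

\subsection{From polynomial tests to positivity}
Let $K=\lfloor N^{1/100}\rfloor$. A \emph{test vector} is a vector $\ba$ of polynomials of degree at most $K$ in $G$. H\"older's inequality and hypercontractivity with exponent $2+2/K$ show that
\begin{equation}\label{eq:holder}
\EE[|\ba|^2|X|]\le e^2\,\|X\|_{K+1}\,\EE|\ba|^2
\end{equation}
for every random variable $X$.

\begin{lem}\label{lem:tests}
Let $B$ be a tame symmetric matrix of size $N^{O(1)}$ whose entries are polynomials of degree $O(1)$ in $G$. Suppose that $\EE[\ba^TB\ba]\ge-N^{-1/2}\EE|\ba|^2$ for all test vectors $\ba$. Then $B\succeq-2N^{-1/400}I$ with probability $1-o(1)$.
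\end{lem}
\begin{proof}
Put $\delta=N^{-1/400}$. Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, and let $A=\chi(B/\delta)$. Write $A=\sum_jA_j$ for its Hermite decomposition in $G$. We first show that $A$ is very close to $A'=\sum_{j\le K}A_j$.

Let $G_\theta=G\cos\theta+G'\sin\theta$, where $G'$ is an independent copy of $G$. Then $B(G_\theta)$ is a trigonometric polynomial of bounded degree in $\theta$. Its derivatives of fixed order are bounded linear combinations of its values at boundedly many fixed angles. Each value has the law of $B$, so these derivatives are tame, uniformly in $\theta$.

Since $\chi'$ is smooth with compact support and $\chi(0)=0$, there is a Schwartz function $\psi$ with
\[
\chi(x)=\int\psi(\omega)\,\frac{e^{\sqrt{-1}\,\omega x}-1}{\omega}\,d\omega.
\]
Fix an integer $s\ge1$, and let $X$ be the largest norm of the first $s$ derivatives of $B(G_\theta)$. By Duhamel's formula, the $s$th derivative of $\exp(\sqrt{-1}\,\omega B(G_\theta)/\delta)$ has norm $O(\sum_{l=1}^s(|\omega|X/\delta)^l)$. It follows that
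\[
\EE\|\partial_\theta^sA(G_\theta)\|_F^2\le N^{O(1)}\delta^{-2s},
\]
where the exponent $O(1)$ does not depend on $s$.

On the other hand, $\EE\langle A(G_0),A(G_\theta)\rangle=\sum_j\cos^j\theta\ \EE\|A_j\|_F^2$. The function $\cos^j\theta$ is the characteristic function of a sum of $j$ independent signs, and the $2s$th moment of this sum is at least $j^s$. Parseval's identity in $\theta$ now gives
\[
\sum_jj^s\,\EE\|A_j\|_F^2\le\EE\|\partial_\theta^sA(G_\theta)\|_F^2.
\]
Thus $\EE\|A-A'\|_F^2\le N^{O(1)}(K\delta^2)^{-s}$. As $K\delta^2\sim N^{1/200}$ and $s$ is arbitrary, this error is smaller than every power of $1/N$.

Both $\EE\|BA\|_F^2$ and $\EE\|BA'\|_F^2$ are $N^{O(1)}$, the second by \eqref{eq:holder} and hypercontractivity for the entries of $B$. By Cauchy--Schwarz, $\EE\Trace(ABA)=\EE\Trace(A'BA')+O(1/N)$. The columns of $A'$ are test vectors, while $\Trace(ABA)\le-\delta\|A\|_F^2$ by the choice of $\chi$. Hence
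\[
-\delta\,\EE\|A\|_F^2\ge-N^{-1/2}\,\EE\|A\|_F^2-O(1/N),
\]
and $\EE\|A\|_F^2=o(1)$. This finishes the proof, since $\|A\|_F\ge1$ whenever $B$ has an eigenvalue below $-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}\,(a)]
The $\phi_S$ form a basis of the functions of degree at most $k$, so it suffices to show that $\Lambda\succ0$ with probability $1-o(1)$. For $0\le m\le k$ let $\Lambda_m$ be the principal submatrix indexed by $|S|\le m$. Let $\Pi_m$ be the projection onto the coordinates with $|S|=m$.

Take a test vector $\ba=(a_S)_{|S|\le m}$ and put $g(z,G)=\sum_Sa_S\phi_S$. By \eqref{eq:calib},
\[
\EE\,g(z,G^*)^2=\EE[\ba^T(\Lambda_m+\Delta)\ba],\qquad \Delta_{ST}=\sum_{J<j\le2K+2J}Z_j(\phi_S\phi_T).
\]
Lemmas~\ref{lem:decay} and~\ref{lem:basis}, used with $s=3(K+1)$, give $\|\Delta_{ST}\|_{K+1}=O(N^{-J/50})=O(N^{-2k})$. So \eqref{eq:holder} yields $|\EE[\ba^T\Delta\ba]|=O(N^{-k})\,\EE|\ba|^2$.

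Given $z'$, $v$ and $G$, the matrix $G^*$ is fixed, and the $\xi_i$ are independent with variances at least $1-\rho$. Centering them does not change the coefficients of degree $m$ in $g$, which are the $a_S$ with $|S|=m$. Therefore
\[
\EE\,g(z,G^*)^2\ge(1-\rho)^k\,\EE|\Pi_m\ba(G^*)|^2\ge c_0\,\EE|\Pi_m\ba(G)|^2,\qquad c_0=\tfrac12(1-\rho)^k.
\]
The second inequality follows from \eqref{eq:calib} for the constant function $1$, Lemma~\ref{lem:decay} and \eqref{eq:holder}. Thus Lemma~\ref{lem:tests} applies to $\Lambda_m-c_0\Pi_m$. With probability $1-o(1)$ we have
\[
\Lambda_m\succeq c_0\Pi_m-2N^{-1/400}I\quad(0\le m\le k),\qquad \|\Lambda\|\le B_0,
\]
for a deterministic $B_0\ge1$ with $B_0=N^{o(1)}$.

We finish by induction on $m$, starting from $\Lambda_0\ge c_0/2$. Suppose that $\Lambda_{m-1}\succeq\lambda I$ with $N^{-o(1)}\le\lambda\le1$, and let $u$ be a unit vector. If $|\Pi_mu|\le\lambda/(8B_0)$, then
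\[
u^T\Lambda_mu\ge\tfrac{63}{64}\lambda-3B_0|\Pi_mu|\ge\lambda/2.
\]
Otherwise $u^T\Lambda_mu\ge c_0\lambda^2/(64B_0^2)-2N^{-1/400}$. Both bounds are at least $N^{-o(1)}$. After $k$ steps we obtain $\Lambda\succ0$.
\end{proof}

\section{Exact regions of stronger relaxations}\label{sec:4}

Fix $k$ and $Q_n$ as in Theorem~\ref{thm:main}. Let $\cE(x^*)$ be the event that $\pE f\ge f(x^*)$ for every feasible point of \eqref{relax}. Then $\cR_{k,Q_n}$ is the union of these $2^n$ events. All estimates below are uniform in $x^*$.

\subsection{A necessary condition for exactness}
For fixed $M\ge2$, a \emph{profile} is a vector $\sigma\in[1/M,M]^N$ with $\av(\sigma^2)=1$. We write $\Sigma=\Diag(\sigma)$. The first step is to align the matrix $G$ of Section~\ref{sec:3} with $W$, without changing the law of $G$. We use successive Gaussian conditioning, as in \cite{Bol}.

\begin{lem}\label{lem:couple}
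Fix an integer $T\ge1$. For every profile $\sigma$, the matrix $W$ can be coupled with a standard normal $N\times r$ matrix $G$ so that, uniformly in $\sigma$,
\[
\EE\Big|\frac{\langle W,\Sigma GG^T\Sigma\rangle}{Nr}-2\Big(1-\frac1T\Big)\av(\sigma)\Big|=o(1).
\]
\end{lem}
\begin{proof}
We construct vectors $g_1,\dots,g_{Tr}$, starting from a standard normal $g_1$ independent of $W$. Given $g_1,\dots,g_t$, let $u_1,\dots,u_t$ be the Gram--Schmidt orthonormalization of $\Sigma g_1,\dots,\Sigma g_t$, and let $P_t$ project onto their span. With a fresh standard normal vector $g_t'$, set
\[
g_{t+1}=\sqrt N(I-P_t)Wu_t+P_tg_t'.
\]

Condition on $g_1,\dots,g_t$ and $Wu_1,\dots,Wu_{t-1}$. Inductively, the compression of $W$ to the range of $I-P_{t-1}$ is then a GOE matrix with the original variances, and $u_t$ is a fixed unit vector in this range. By orthogonal invariance, $u_t^TWu_t\sim\mathcal N(0,2/N)$, the vector $\sqrt N(I-P_t)Wu_t$ is standard normal on the range of $I-P_t$, and the compression of $W$ to that range is a GOE matrix independent of both. This continues the induction and shows that the $g_t$ are independent standard normal vectors.

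Since $\EE|P_{t-1}\Sigma g_t|^2\le M^2Tr=o(N)$ and $\av(\sigma^2)=1$, we have $|u_t-\Sigma g_t/\sqrt N|\to0$ in $L^2$, uniformly in $t$. For $s>t$,
\[
u_s^TWu_t=\frac{u_s^Tg_{t+1}}{\sqrt N}=\frac{g_s^T\Sigma g_{t+1}}N+o(1)=\av(\sigma)\,1_{s=t+1}+o(1)
\]
in $L^1$. The moments of $\|W\|$ are bounded, so $g_s^T\Sigma W\Sigma g_t/N=\av(\sigma)1_{|s-t|=1}+o(1)$ in $L^1$, uniformly over all $s,t$. Split the $g_t$ into $r$ consecutive blocks of length $T$. The block sums divided by $\sqrt T$ are the columns of the required $G$.
\end{proof}

\begin{prop}\label{prop:necessary}
Fix $\varepsilon,R,A_0>0$ and $M\ge2$. The following holds for all large $N$. If $\av(d^2)\le4R^2$ and some profile satisfies
\[
\av(d\sigma^2)\le2\av(\sigma)-\varepsilon,
\]
then $\PP(\cE(x^*)\mid\gamma,a)\le e^{-A_0N}$.
\end{prop}
\begin{proof}
Choose $\rho$ and $T$ with $\rho^2(1-1/T)\ge1-\varepsilon/8$. For a small constant $\tau>0$ define $p_i\le1/2$ by $p_i(1-p_i)=\tau\sigma_i^2$. Then $\tau/M^2\le p_i\le2\tau M^2$ and $z=p+\sqrt\tau\,\Sigma\xi$.

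The substitution \eqref{eq:subst} raises the degree of a function by at most one. Take $G$ from Lemma~\ref{lem:couple} and apply Theorem~\ref{thm:pseudo} with $k+1$ in place of $k$ and with $Q_n$ written in terms of $z$. With probability $1-o(1)$ we obtain a functional $\pE$ that restricts to a feasible point of \eqref{relax} and satisfies
\begin{gather*}
X:=\pE zz^T=pp^T+pm^T+mp^T+\tau V+E,\\
V=(1-\rho^2)\Sigma^2+\rho^2\Sigma GG^T\Sigma/r,
\end{gather*}
where $|m|=o(\sqrt N)$ and $\|E\|_F=o(\sqrt N)$. With the same probability $\|W\|\le3$ and $\|V\|=O(\log N)$. In particular $\|X\|_F\le5\tau^2M^4N$.

Let $A=\Diag(d)-W$. Then $\|A\|_F$ and $|APp|$ are $O(\sqrt N)$, and $PVP-V$ has rank at most two. Hence
\[
\langle A,PXP\rangle=(Pp)^TA(Pp)+\tau\langle A,V\rangle+o(N).
\]
The first term is at most $4\tau^2M^4(2R+3)N$. By Lemma~\ref{lem:couple} and $\av(\sigma)\le1$, with probability $1-o(1)$,
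\[
\langle A,V\rangle/N=\av(d\sigma^2)-2\rho^2(1-1/T)\av(\sigma)+o(1)\le-3\varepsilon/4+o(1).
\]
For small $\tau$ we conclude that $\langle A,PXP\rangle\le-\tau\varepsilon N/2$ with probability $1-o(1)$.

It remains to make the failure probability exponentially small. Let $\mathcal X$ be the set of all matrices $\pE zz^T$ of Frobenius norm at most $5\tau^2M^4N$, where $\pE$ is any functional that restricts to a feasible point of \eqref{relax}. This set contains $0$ and does not depend on $W$. Put
\[
\Phi(W)=\inf_{X\in\mathcal X}\langle\Diag(d)-W,PXP\rangle.
\]
By \eqref{eq:lap}, the event $\cE(x^*)$ implies $\Phi(W)\ge0$. We have shown that the median of $\Phi$ is at most $-\tau\varepsilon N/2$. As a function of the standard Gaussian vector $\sqrt{N/2}\,W$ in the space of symmetric matrices, $\Phi$ has Lipschitz constant at most $5\tau^2M^4\sqrt{2N}$. Gaussian concentration about the median gives
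\[
\PP(\Phi(W)\ge0)\le\exp\Big(-\frac{\varepsilon^2N}{400\,\tau^2M^8}\Big).
\]
This is at most $e^{-A_0N}$ if $\tau$ was chosen small enough.
\end{proof}

\subsection{The volume exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:lower} and $\cR_F\subseteq\cR_{k,Q_n}$, it suffices to prove $\PP(\cE(x^*))\le e^{-\kappa N+o(N)}$. Choose $R\ge1$ so that $|a|\le R$ and $\av(\gamma^2)\le R^2$ outside an event of probability $e^{-(\kappa+1)N}$. We assume these two bounds from now on.

Fix $\varepsilon\in(0,1)$ and $M\ge2$, and define
\[
\psi_M(y)=\max_{1/M\le s\le M}(2s-ys^2).
\]
The maximizer $s_M(y)$ is continuous in $y$. It equals $M$ for $y\le1/M$, equals $1/y$ on $[1/M,M]$, and equals $1/M$ for $y\ge M$. So there is a $b$, depending on $\gamma$, for which $\sigma_i=s_M(\gamma_i-b)$ is a profile. For this profile
\[
\av(d\sigma^2)-2\av(\sigma)=a+b-\av\psi_M(\gamma-b).
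\]
By Proposition~\ref{prop:necessary}, outside another event of probability $e^{-(\kappa+1)N}$, the event $\cE(x^*)$ implies
\begin{equation}\label{eq:event}
a+b-\av\psi_M(\gamma-b)\ge-\varepsilon.
\end{equation}

We next bound $b$ independently of $M$. If $\gamma_i\le b$ then $\sigma_i=M\ge2$, so at least three quarters of the $\gamma_i$ exceed $b$. This gives $b\le2R$. Inserting $\psi_M(y)\ge-y/M^2$ into \eqref{eq:event} gives $(1-M^{-2})b\ge-9R/4$, so $b\ge-3R$.

The function $\psi_M$ is $M^2$-Lipschitz. After replacing $\varepsilon$ by $2\varepsilon$ in \eqref{eq:event}, we may therefore take $b$ from a finite subset of $[-3R,3R]$ that does not depend on $N$. For each such $b$, the exponential Markov inequality with parameter $\beta_*N$ bounds the probability by
\begin{equation}\label{eq:chernoff}
\exp\Big(N\Big[\frac{\beta_*^2}2+\beta_*b+2\beta_*\varepsilon+\log\EE e^{-\beta_*\psi_M(\gamma_1-b)}\Big]\Big).
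\end{equation}
We have $\psi_M(y)\ge2-y$. As $M\to\infty$, $\psi_M(y)$ increases to $1/y$ for $y>0$ and to $+\infty$ for $y\le0$. Hence the expectation in \eqref{eq:chernoff} decreases to $\zeta(b,\beta_*)$, uniformly on $[-3R,3R]$ by Dini's theorem. Letting $N\to\infty$, then $M\to\infty$ and $\varepsilon\to0$, we obtain from Lemma~\ref{lem:saddle}
\[
\limsup_{N\to\infty}\frac1N\log\max_{x^*}\PP(\cE(x^*))\le-\min_b\Psi(b,\beta_*)=-\kappa.\qedhere
\]
\end{proof}

The proof also locates the optimal value of the rare instances that are solved exactly.

\begin{cor}
Conditionally on $\cR_F$, and also conditionally on $\cR_{k,Q_n}$, the optimal value of \eqref{BQP} divided by $n^{3/2}$ converges in probability to $-2\beta_*\approx-2.29$.
\end{cor}
\begin{proof}
We have $f(x^*)=-\Trace L=-\sqrt N\big((N-1)\av(d)-\Trace PWP\big)$, and $\Trace PWP$ is a centered Gaussian of variance at most $2$. By Proposition~\ref{prop:lower}, it suffices to show for each $\delta>0$ and each sign that
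\[
\cE(x^*)\cap\{\pm(\av(d)-2\beta_*)\ge\delta\}
\]
has probability at most $e^{-\kappa'N}$ for some $\kappa'>\kappa$.

Repeat the derivation of \eqref{eq:chernoff} with the extra factor $\exp\big(uN[\pm(\av(d)-2\beta_*)-\delta]\big)$, where $u\ge0$. The limiting exponent is a smooth function of $(b,u)$ that equals $-\Psi(b,\beta_*)$ at $u=0$. By \eqref{eq:saddle}, its $u$-derivative at $(b_*,0)$ is $-\delta$. Since $b_*$ is the only minimizer of $\Psi(\cdot,\beta_*)$, a small $u>0$ makes the exponent less than $-\kappa$ on all of $[-3R,3R]$.
\end{proof}

\subsection{Symmetric relaxations}
A \emph{semidefinite relaxation of size $m$} consists of an affine space $\mathcal L$ of symmetric $m\times m$ matrices and a linear map $\pi$ such that $\pi(\{Y\in\mathcal L:Y\succeq0\})$ contains $(xx^T,x)$ for every $x\in\cube$. One minimizes the linearized objective over this image. We call the relaxation \emph{symmetric} if the group of signed permutations of the variables has an orthogonal representation on $\RR^m$ whose action by conjugation preserves $\mathcal L$ and makes $\pi$ equivariant.

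\begin{cor}
For any sequence of symmetric semidefinite relaxations of size $n^{O(1)}$, the probability that the relaxation and \eqref{BQP} have the same optimal value is at most $(2e^{-\kappa}+o(1))^n$.
\end{cor}
\begin{proof}
We reduce to a fixed level by the argument of \cite{FSP}; see also \cite{LRST}. Choose a feasible matrix above $x=\one$ and average it over the stabilizer of $\one$. Its orbit is an equivariant family of feasible matrices $Y_x$, one above each $x\in\cube$. The entries of $x\mapsto Y_x^{1/2}$ span an invariant space $\mathcal V$ of functions, of dimension $n^{O(1)}$.

Invariance under sign changes shows that $\mathcal V$ is spanned by squarefree monomials. Invariance under permutations shows that it contains all or none of those of each degree. So there is a constant $k$ such that, for large $n$, every element of $\mathcal V$ has the form $g+x_1\cdots x_nh$ with $\deg g,\deg h\le k$.

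Suppose that the relaxation has the value $f^*=\min f$. After restriction to the span of the ranges of the feasible matrices it is strictly feasible. Duality then gives $A\succeq0$ with
\[
f(x)-f^*=\langle A,Y_x\rangle=\|A^{1/2}Y_x^{1/2}\|_F^2=\sum_l(g_l+x_1\cdots x_nh_l)^2.
\]
The cross terms contain only monomials of degree at least $n-2k$. For $n>4k$, comparing the terms of degree at most $2k$ gives $f-f^*=\sum_l(g_l^2+h_l^2)$. Thus $(C,c)\in\cR_{k,\emptyset}$, and Theorem~\ref{thm:main} applies.
\end{proof}

Our proof needs $k$ to be fixed, both in Lemma~\ref{lem:basis} and in the induction that ends Section~\ref{sec:3}. The last corollary also needs symmetry. We do not know whether these restrictions can be removed.

\begin{question}
Is the exact region of every semidefinite relaxation of size $e^{o(n)}$ of measure at most $(2e^{-\kappa}+o(1))^n$?
\end{question}

\end{document}
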